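# Fixing the Scan Order in Gibbs Sampling Costs Little When Interactions Have Bounded Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gibbs sampling is usually run by updating variables in a fixed order, but it is usually analysed with the variable to update selected at random. In general, a fixed order can be worse by a power of the number of variables, $n$. I determine how the largest possible loss grows with $n$ for pairwise Markov random fields in which the number of values per variable and the operator norm of the interaction matrix are bounded. The bounds may be any constants, so dense graphs and low temperatures are included. Every order is within a factor $O(\log^2 n)$ of random selection. An order shuffled once is within $O((\log\log n)^2)$ with high probability, and some order is within a constant. Both logarithmic factors are attained by high-temperature Ising models. The comparison holds for the asymptotic variance of every function, using one state per scan, and for the rates of convergence in $L^2$ and in relative entropy. It also covers modified updates that avoid self transitions, reversible or not, provided each update contracts towards its conditional distribution by a fixed factor. The upper bounds follow from an inequality for any positive distribution on a finite product space. One consequence is that, with high probability, sequential Gibbs sampling mixes in $O(\log n)$ scans for the Sherrington–Kirkpatrick model at any fixed inverse temperature below $1/4$.

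## 1 Introduction

Neal (2024) studied ways of modifying Gibbs sampling so that a discrete variable keeps its old value less often. His guarantees of improvement require random selection of the variable to update. In his experiments, however, random selection was usually the worst scheme. A "shuffled sequential" scan, which draws one random order and keeps it for the whole run, was among the best. He concluded that better tools are needed for non-reversible chains of this kind.

The same gap exists for unmodified Gibbs sampling (Diaconis 2013). Random selection is now well understood for many densely connected models, such as high-temperature spin glasses. The general comparison theorems lose a power of $n$ when these results are transferred to a fixed order.

I will show that the loss is controlled by a triangular matrix of interactions, in which positive and negative entries can cancel. The proof bounds how strongly the outcome of one scan depends on its starting state. It makes no assumption that either chain mixes quickly. I then find the norm of this matrix for arbitrary, shuffled, and well-chosen orders in pairwise models, and construct examples showing that the resulting factors are sharp.

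## 2 Review of Gibbs Sampling (GS), its modifications, and scan orders

The state is $x=(x_1,\ldots,x_n)$, where each $x_i$ lies in a finite set with at least two elements. I assume throughout that $\pi(x)>0$ for every $x$. Inner products and norms of functions are those of $L^2(\pi)$. For a matrix, $\|\cdot\|$ is the operator norm, and for a vector, $|\cdot|$ is Euclidean length. Relative entropy is written $D(\cdot\,\|\,\cdot)$.

The GS update of variable $i$ will be written $\Pi_i$. It acts on functions by taking the conditional expectation given $x_{-i}$, so it is an orthogonal projection. Let $Q_i=I-\Pi_i$.

A modified update, $P_i$, uses for each $x_{-i}$ some transition matrix, $P$, that leaves $\pi(\cdot\,|\,x_{-i})$ invariant. It need not be reversible. I will compare three transitions, each consisting of $n$ updates:
$$
R=\Big(\frac1n\sum_i\Pi_i\Big)^n,\qquad K=\Pi_1\Pi_2\cdots\Pi_n,\qquad T=P_1P_2\cdots P_n .
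$$
These are GS with random selection, sequential GS, and the sequential scan with modified updates. Other orders are obtained by renumbering the variables.

Some condition on the $P_i$ is necessary. For independent fair bits, an update with no self transitions always flips its bit, so $T$ is deterministic. I will call the updates *$\epsilon$-contracting*, for $0<\epsilon\le1$, if
$$
D\big(\rho P\,\|\,\pi(\cdot|x_{-i})\big)\ \le\ (1-\epsilon)\,D\big(\rho\,\|\,\pi(\cdot|x_{-i})\big) \tag{1}
$$
for every $i$, every $x_{-i}$, and every distribution $\rho$ for $x_i$.

Condition (1) holds if every two rows of $P$ overlap by at least $\epsilon$, meaning that $\sum_w\min(P_{uw},P_{vw})\ge\epsilon$ (Cohen, *et al.* 1993). For the methods in (Neal 2024), this gives the following.

- GS has $\epsilon=1$.
- Any method becomes $\epsilon$-contracting if each update is replaced by a GS update with probability $\epsilon$. Neal suggests occasional GS updates as a guard against periodicity.
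- MHGS and UNAM have non-self transition probabilities at least as large as those of GS. Their rows therefore overlap by at least the conditional probability lying outside the two most probable values.
- For ZDNAM, the method Neal recommends, the overlap is positive unless the largest conditional probability, $p$, is exactly $1/2$.

The last statement follows from the formulas in Neal's Section 9. If $p>1/2$, every row gives probability at least $2-1/p$ to the most probable value. If $p<1/2$, every other value moves to the most probable one with probability strictly between 0 and 1. The rows for these values therefore overlap each other. By reversibility, the row for the most probable value is positive off the diagonal, so they overlap it too.

## 3 Asymptotic variance, rates of convergence, and earlier comparisons

For $f$ with mean zero, the asymptotic variance using one state per scan is
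$$
v(f,T)=\|f\|^2+2\sum_{t\ge1}\langle f,T^tf\rangle ,
$$
and likewise for $K$ and $R$. These are the "thinned" estimates of (Neal 2024). I write $\|T\|_0$ for the norm of $T$ on functions with mean zero.

Let $L=\sum_iQ_i$, let $\mathcal E(f,g)=\langle f,Lg\rangle$, and let $H(\mu)=D(\mu\|\pi)$. Define $\gamma$ and $\alpha$ as the largest constants for which
$$
\gamma\,\mathrm{Var}(f)\le\mathcal E(f,f),\qquad \alpha\,H(\mu)\le\mathcal E\big(\mu/\pi,\ \log(\mu/\pi)\big)
$$
for all $f$ and all positive distributions $\mu$. These are the spectral gap and the modified log-Sobolev constant of GS with random selection, run at $n$ updates per unit time. They give its rates of convergence in $L^2$ and in relative entropy. A function of one variable shows that $\gamma\le1$, and letting $\mu$ approach $\pi$ shows that $\alpha\le2\gamma\le2$.

An eigenvalue $\ell\in(0,n]$ of $L$ corresponds to the eigenvalue $\lambda=(1-\ell/n)^n$ of $R$. Since $\lambda\ge0$ and $1-\lambda\le\ell$, the ratio $(1+\lambda)/(1-\lambda)$ is at least $\max(1,1/\ell)$. Hence
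$$
v(f,R)\ \ge\ \max\big(\|f\|^2,\ \langle f,L^{-1}f\rangle\big). \tag{2}
$$

For arbitrary distributions, the spectral gaps of random and sequential GS agree within powers of $n$ (Gaitonde and Mossel 2024; Chlebicka, Łatuszyński, and Miasojedow 2025). A polynomial loss from a fixed order does occur (He, *et al.* 2016). Kwon, Jones, and Qin (2026) extend the comparison to other single-variable updates. Kwon (2026) shows that, on the scale of inverse spectral gaps, random selection for GS costs at most twice as much as a fixed order. My concern is with the opposite direction.

Better bounds in that direction are known under special conditions. These include two variables (Greenwood, McKeague, and Wefelmeyer 1998), two layers (Guo, Kara, and Zhang 2018), Dobrushin's condition (Dyer, Goldberg, and Jerrum 2008), and spatial mixing on a lattice (Blanca, *et al.* 2019). For graphs of bounded degree, a comparison of spectral gaps follows from the detectability lemma (see Anshu, Arad, and Vidick 2016). None of these covers a dense model with interactions of size $n^{-1/2}$ and mixed signs.

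The closest earlier work concerns Gauss–Seidel iteration, which describes the mean of sequential GS for a Gaussian distribution (Roberts and Sahu 1997). Oswald (1994) found that triangular truncation can cost a factor $\log^2n$ there. Oswald and Zhou (2017) used matrix paving to find an order that avoids this. I use both of these matrix ideas below. Their connection to convergence rests on the linearity of the iteration, however, and a different argument is needed for discrete variables.

## 4 Interactions along a scan, and the comparison theorem

A GS scan moves from $x$ to $y$ with probability
$$
K(x,y)=\prod_j\pi(y_j\,|\,y_{<j},x_{>j}).
$$
Given another state $x'$, let $x^i$ be $x$ with its $i$th value replaced by $x'_i$. The effect of this replacement on the update of variable $j$ is described by the function
$$
\theta_{ij}(c)=\log\pi\big(y_{<j},c,(x^i)_{>j}\big)-\log\pi\big(y_{<j},c,x_{>j}\big).
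$$
This is zero for $j\ge i$, and it depends on $y$ only through $y_{<j}$. Let $\omega_{ij}=\max\theta_{ij}-\min\theta_{ij}$. Two numbers summarize these effects:

- $a$ is the greatest Euclidean length of a row or column of $[\omega_{ij}]$, over all states $x,x',y$.
- $b$ is the greatest operator norm of the triangular matrix $[\theta_{ij}(c_j)-\theta_{ij}(c'_j)]$, over all states $x,x',y,c,c'$.

Note that the entries defining $b$ keep their signs. Now set
$$
C=e^{a^2/4}\,(b+e^a)^2\ \ge\ 1. \tag{3}
$$

**Theorem 1.** *Let $\pi$ be a positive distribution on a finite product space. Fix a scan order, with $C$ given by (3), and suppose the updates are $\epsilon$-contracting. Then, for every function $f$ and every distribution $\mu$,*
$$
v(f,T)\ \le\ \frac{18\,C}{\epsilon}\,v(f,R), \tag{4}
$$
$$
\|T\|_0^2\ \le\ 1-\frac{\epsilon\gamma}{5C}, \tag{5}
$$
$$
H(\mu T)\ \le\ \Big(1-\frac{\epsilon\alpha}{12C}\Big)H(\mu). \tag{6}
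$$

The next three sections prove this theorem. Section 8 then bounds $C$ for pairwise models.

## 5 The smoothing effect of one scan

For a function $u$, define
$$
\Gamma(u)(x)=\sum_i\ \max_{x'_i}\ \big(u(x)-u(x^i)\big)_+^2 .
$$
Each term of $\mathcal E$ is an averaged conditional covariance. Write this covariance using two independent draws of $x_i$, and by symmetry keep only the case where the first gives the larger value of $u$. Since $e^s-e^t\le e^s(s-t)$, we obtain
$$
\mathcal E(u,u)\le E_\pi\,\Gamma(u),\qquad \mathcal E(e^u,u)\le E_\pi\big[e^u\,\Gamma(u)\big]. \tag{7}
$$

The following lemma is the main step. It is analogous to the reverse log-Sobolev inequality for diffusions (see Bakry, Gentil, and Ledoux 2014).

**Lemma 1.** *Let $g>0$, let $G=Kg$, and let $\nu_x(y)=K(x,y)g(y)/G(x)$. Then, for every $x$,*
$$
\Gamma(\log G)(x)\ \le\ \frac C2\,D\big(\nu_x\,\|\,K(x,\cdot)\big). \tag{8}
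$$

*Proof.* Fix $x$, and choose $x'$ so that each $x'_i$ attains the maximum in the $i$th term on the left. Expectations in this proof are over $y$ drawn from $\nu_x$. Let $p_j$ and $q_j$ be the conditional distributions of $y_j$ given $y_{<j}$ under $K(x,\cdot)$ and $\nu_x$, respectively. I write $q_j[F]$ for the mean of $F$ under $q_j$.

Replacing $x$ by $x^i$ reweights $p_j$ by $e^{\theta_{ij}}$. The likelihood ratio is therefore
$$
\frac{K(x^i,y)}{K(x,y)}=\prod_j\frac{e^{\theta_{ij}(y_j)}}{p_j[e^{\theta_{ij}}]}=Z_i\,e^{B_i},
$$
where
$$
Z_i=\prod_j\frac{e^{\theta_{ij}(y_j)}}{q_j[e^{\theta_{ij}}]},\qquad
B_i=\sum_j\log\frac{q_j[e^{\theta_{ij}}]}{p_j[e^{\theta_{ij}}]} .
$$

Each factor of $Z_i$ has conditional mean one, so $EZ_i=1$. The function $\phi(s)=\log q_j[e^{s\theta_{ij}}]$ has a second derivative that is a variance of $\theta_{ij}$, and hence is at most $\omega_{ij}^2/4$. The conditional second moment of the $j$th factor is thus
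$$
e^{\phi(2)-2\phi(1)+\phi(0)}\le e^{\omega_{ij}^2/4}.
$$
Successive conditioning gives $E[Z_i^2\exp(-\sum_j\omega_{ij}^2/4)]\le1$, so $EZ_i^2\le e^{a^2/4}$.

Now apply Jensen's inequality, with $Z_i$ as a probability density, and then the Cauchy–Schwarz inequality:
$$
\log\frac{G(x^i)}{G(x)}=\log E[Z_ie^{B_i}]\ \ge\ E[Z_iB_i]\ \ge\ -\big(e^{a^2/4}\,EB_i^2\big)^{1/2}.
$$
Writing $B=(B_1,\ldots,B_n)$, we conclude that
$$
\Gamma(\log G)(x)\le e^{a^2/4}\,E|B|^2. \tag{9}
$$

It remains to bound $|B|$, which I do for each $y$ separately. Let $t_j$ be the total variation distance between $q_j$ and $p_j$, and let $\psi(s)=e^s-1-s$. Differentiating along the segment from $p_j$ to $q_j$ gives
$$
\log\frac{q_j[e^{\theta_{ij}}]}{p_j[e^{\theta_{ij}}]}
=\int_0^1(q_j-p_j)\big[e^{\theta_{ij}-k_s}\big]\,ds
=(q_j-p_j)[\theta_{ij}]+\int_0^1(q_j-p_j)\big[\psi(\theta_{ij}-k_s)\big]\,ds .
$$
Here $k_s=\log\big((1-s)p_j[e^{\theta_{ij}}]+s\,q_j[e^{\theta_{ij}}]\big)$, which lies between the extremes of $\theta_{ij}$.

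Consider first the linear terms. We can write $q_j-p_j$ as $t_j$ times the difference of two probability distributions, neither depending on $i$. The vector with entries $\sum_j(q_j-p_j)[\theta_{ij}]$ is therefore an average of the matrices that define $b$, applied to $t=(t_1,\ldots,t_n)$. Its length is at most $b|t|$.

The function $\psi(\theta_{ij}-k_s)$ takes values in $[0,\psi(\omega_{ij})]$, so the remaining integral has absolute value at most $\psi(\omega_{ij})t_j$. Because $\psi(s)/s^2$ is increasing for $s>0$, every row sum and column sum of $[\psi(\omega_{ij})]$ is at most $\psi(a)$. The norm of this matrix is thus at most $\psi(a)\le e^a$.

Together, these bounds give $|B|\le(b+e^a)|t|$. Pinsker's inequality and the chain rule for relative entropy give
$$
E|t|^2\le\tfrac12\sum_jE\,D(q_j\|p_j)=\tfrac12D\big(\nu_x\|K(x,\cdot)\big).
$$
Substituting in (9) proves (8). ∎

Apply (8) to $1+\eta g$, for any real function $g$, and let $\eta$ decrease to zero. This shows that $\Gamma(Kg)(x)$ is at most $C/4$ times the variance of $g$ under $K(x,\cdot)$. Averaging over $x$ and using (7), we get
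$$
\mathcal E(Kg,Kg)\ \le\ \frac C4\big(\|g\|^2-\|Kg\|^2\big). \tag{10}
$$

## 6 Comparison of asymptotic variances and spectral gaps

I first relate a modified scan to a GS scan. Since $P_i\Pi_i=\Pi_iP_i=\Pi_i$, we have $P_i=\Pi_i+Q_iP_iQ_i$. Expanding (1) to second order about the conditional distribution shows that the adjoint of $Q_iP_iQ_i$ has squared norm at most $1-\epsilon$. The same is therefore true of $Q_iP_iQ_i$.

Let $g$ have mean zero, and put $d=\|g\|^2-\|Tg\|^2$. Starting from $g_{n+1}=\tilde g_{n+1}=g$, define $g_i=P_ig_{i+1}$ and $\tilde g_i=\Pi_i\tilde g_{i+1}$, so that $g_1=Tg$ and $\tilde g_1=Kg$. Then
$$
g_i=\Pi_ig_{i+1}+e_i,\qquad \Pi_ie_i=0,\qquad \|e_i\|^2\le(1-\epsilon)\|Q_ig_{i+1}\|^2 .
$$
Hence $\|g_{i+1}\|^2-\|g_i\|^2\ge\epsilon\|Q_ig_{i+1}\|^2$, and summing gives $\sum_i\|Q_ig_{i+1}\|^2\le d/\epsilon$.

The differences $w_i=g_i-\tilde g_i$ satisfy $w_i=\Pi_iw_{i+1}+e_i$, where the two terms are orthogonal. Summing the resulting identities for squared norms gives
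$$
\|w_1\|^2+\sum_i\|Q_iw_{i+1}\|^2=\sum_i\|e_i\|^2\le d/\epsilon .
$$
By the triangle inequality, it follows that
$$
\|g\|^2-\|Kg\|^2=\sum_i\|Q_i\tilde g_{i+1}\|^2\le4d/\epsilon .
$$
Combining this with (10), we have
$$
Tg=Kg+w_1,\qquad \mathcal E(Kg,Kg)\le Cd/\epsilon,\qquad \|w_1\|^2\le d/\epsilon. \tag{11}
$$

To obtain (5), note that (11) and $\gamma\le1\le C$ give
$$
\|Tg\|\le\sqrt{Cd/(\epsilon\gamma)}+\sqrt{d/\epsilon}\le2\sqrt{Cd/(\epsilon\gamma)} .
$$
Therefore $\|g\|^2=\|Tg\|^2+d\le5Cd/(\epsilon\gamma)$, which is (5).

To obtain (4), let $f$ have mean zero and take $g=\sum_{t\ge0}T^tf$, which converges by (5). Since $g=f+Tg$,
$$
d=\|f\|^2+2\langle f,Tg\rangle=v(f,T).
$$
Write $v_R=v(f,R)$. By (2) and (11),
$$
\langle f,Tg\rangle\le\langle f,L^{-1}f\rangle^{1/2}\,\mathcal E(Kg,Kg)^{1/2}+\|f\|\,\|w_1\|\le2\sqrt{Cd\,v_R/\epsilon}.
$$
It follows that
$$
d\le v_R+4\sqrt{Cd\,v_R/\epsilon}\le v_R+d/2+8Cv_R/\epsilon ,
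$$
so $d\le(2+16C/\epsilon)v_R$. This proves (4).

## 7 Comparison of convergence in relative entropy

I next show that a GS scan is hypercontractive. Related passages from smoothing estimates to hypercontractivity are known for diffusions (Bobkov, Gentil, and Ledoux 2001). I will use the standard inequality
$$
E_\rho\,u\ \le\ D(\rho\|\rho')+\log E_{\rho'}e^u. \tag{12}
$$

**Lemma 2.** *Let $r=1+C/(C+\alpha)$. Then $\|Kg\|\le(E_\pi g^r)^{1/r}$ for all $g\ge0$.*

*Proof.* By continuity, we may assume $g>0$. Scale $g$ so that $G=Kg$ has $\|G\|=1$, and let $\mu=G^2\pi$. By Jensen's inequality,
$$
D\big(\nu_x\|K(x,\cdot)\big)=E_{\nu_x}\log\frac g{G(x)}\le\frac1{r-1}\log\frac{K(g^r)(x)}{G(x)^r}.
$$
Use the definition of $\alpha$, followed by (7), (8), and (12):
$$
\begin{aligned}
\alpha H(\mu)&\le4\,E_\mu\Gamma(\log G)\\
&\le2(C+\alpha)\,E_\mu\big[\log K(g^r)-r\log G\big]\\
&\le2(C+\alpha)\big[(1-r/2)H(\mu)+\log E_\pi g^r\big].
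\end{aligned}
$$
Since $2(C+\alpha)(1-r/2)=\alpha$, the terms in $H(\mu)$ cancel, leaving $E_\pi g^r\ge1$. ∎

Let $H_i(\mu)$ be the average under $\mu$ of $D(\mu(\cdot|x_{-i})\,\|\,\pi(\cdot|x_{-i}))$. The usual duality between norm inequalities and entropy inequalities (Carlen and Cordero-Erausquin 2009) turns Lemma 2 into a statement about any sequence of single-variable changes.

**Lemma 3.** *Suppose $\mu_0,\ldots,\mu_n$ are distributions for which $\mu_i$ and $\mu_{i-1}$ have the same marginal for $x_{-i}$. Then*
$$
H(\mu_n)\le\Big(1-\frac\alpha{6C}\Big)H(\mu_0)+2\sum_iH_i(\mu_i). \tag{13}
$$

*Proof.* Draw $X$ from $\mu_0$. For $i=1,\ldots,n$, replace variable $i$ by a draw from its conditional distribution under $\mu_i$. After step $i$, the state has distribution $\mu_i$. Call the final state $Y$. By the chain rule, the relative entropy of $Y$ given $X$ with respect to $K(X,\cdot)$ has mean $\sum_iH_i(\mu_i)$.

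Let $g=(\mu_n/\pi)^{1/r}$. Two applications of (12) give
$$
\frac{H(\mu_n)}r=E\log g(Y)\le\sum_iH_i(\mu_i)+E\log Kg(X)\le\sum_iH_i(\mu_i)+\frac{H(\mu_0)}2+\log\|Kg\| .
$$
The last term is at most zero by Lemma 2. Finally, $r\le2$, and $r/2\le1-\alpha/(6C)$ because $\alpha\le2C$. ∎

To prove (6), take $\mu_i=\mu P_1\cdots P_i$. An update of $x_i$ leaves the marginal of $x_{-i}$ unchanged, so
$$
H(\mu_{i-1})-H(\mu_i)=H_i(\mu_{i-1})-H_i(\mu_i).
$$
Condition (1) says that $H_i(\mu_i)\le(1-\epsilon)H_i(\mu_{i-1})$. Hence
$$
\sum_iH_i(\mu_i)\le\frac{1-\epsilon}\epsilon\big(H(\mu)-H(\mu T)\big).
$$
Inserting this in (13) gives
$$
\frac{\alpha}{6C}\,H(\mu)\le\frac2\epsilon\big(H(\mu)-H(\mu T)\big),
$$
which is (6). This completes the proof of Theorem 1.

Taking every $\mu_i$ equal to $\mu$ in (13) gives a further inequality, in which the scan appears only through $C$:
$$
H(\mu)\le\frac{12C}\alpha\sum_iH_i(\mu). \tag{14}
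$$

## 8 Pairwise models with arbitrary, shuffled, and well-chosen orders

Suppose now that each variable has $m$ values, and that
$$
\pi(x)\propto\exp\Big(\sum_ih_i(x_i)+\sum_{i<j}J_{ij}(x_i,x_j)\Big). \tag{15}
$$
Regard $J$ as a symmetric $nm\times nm$ matrix whose diagonal blocks are zero. The real functions $h_i$ are unrestricted.

**Theorem 2.** *For every $m$ and $\beta$ there is a constant $c=c(m,\beta)$ such that, for every model (15) with $n\ge3$ and $\|J\|\le\beta$:*

1. *Every order has $C\le c\log^2n$.*
2. *A uniformly random order has $C\le c\,(\log\log n)^2$ with probability at least $1-1/n$.*
3. *Some order has $C\le c$.*

In part 2, a single draw of the order gives (4), (5), and (6) for all functions and initial distributions at once.

*Proof.* Let $J_\triangle$ be the part of $J$ below the diagonal when variables are listed in scan order. Let $U$ be the $nm\times n$ matrix whose $i$th column is the indicator of $(i,x'_i)$ minus that of $(i,x_i)$. Define $V$ in the same way from $c_j$ and $c'_j$. Both have norm at most $\sqrt2$.

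For $j<i$, the function $\theta_{ij}$ equals $(U^TJ)_{i,(j,\cdot)}$ up to an additive constant. The matrix defining $b$ is therefore $U^TJ_\triangle V$. Also, $\omega_{ij}^2\le2\sum_u(U^TJ)^2_{i,(j,u)}$, and every row and column of $U^TJ$ has squared length at most $2\beta^2$. It follows that
$$
a\le2\sqrt m\,\beta,\qquad b\le2\|J_\triangle\|. \tag{16}
$$
So only $\|J_\triangle\|$ needs to be bounded.

*Arbitrary orders.* I use the classical halving argument (see Kwapień and Pełczyński 1970). Divide the variables into $k$ consecutive groups. Repeatedly halve this list of groups, at each level keeping the rectangles that join a later half to the corresponding earlier half. The rectangles at one level have disjoint rows and columns. For any matrix $M$, this shows that
$$
\big\|\text{part of $M$ strictly below the $k$ diagonal blocks}\big\|\le\lceil\log_2k\rceil\,\|M\|. \tag{17}
$$
Taking $k=n$ proves part 1.

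For the other parts, view $J$ as an $m\times m$ array of $n\times n$ matrices, each with zero diagonal and norm at most $\|J\|$. The norm of such an array is at most $m$ times the largest norm of an entry. Write each entry as $M_1+\mathrm iM_2$ with $M_1$ and $M_2$ Hermitian. This produces $2m^2$ Hermitian matrices, again with zero diagonal and norm at most $\|J\|$.

*Shuffled orders.* It suffices to show, for large $n$, that a Hermitian $M$ with zero diagonal and $\|M\|\le1$ has $\|M_\triangle\|=O(\log\log n)$ with probability at least $1-n^{-2}$. Small $n$ is covered by part 1. (A similar factor arises for random rearrangements of orthogonal systems; see Bourgain 1989.)

I use the following bound of Tropp (2008). Suppose $N$ is Hermitian with zero diagonal, the set $A$ contains each index independently with probability $\delta$, and $q\ge\max(2,2\log n)$. Then, for an absolute constant $c_0$,
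$$
\big(E\|N_{AA}\|^q\big)^{1/q}\le c_0\Big(q\max_{i,j}|N_{ij}|+\sqrt{\delta q}\,\max_j|N_{\cdot j}|+\delta\|N\|\Big). \tag{18}
$$

Put $\ell=\log n$ and $k=\lceil\ell^5\rceil$. Generate the random order by assigning variables independently and uniformly to $k$ consecutive groups, and then shuffling within each group. By (17), entries joining different groups contribute $O(\log\ell)$ to $\|M_\triangle\|$. What remains is a direct sum over the groups.

Write $M=M'+M''$, where $M'$ contains the entries of modulus greater than $\ell^{-2}$. Rows of $M$ have length at most one. Each row of $M'$ therefore has at most $\ell^4$ non-zero entries, whose moduli sum to at most $\ell^2$. In particular, $\|M''\|\le1+\ell^2$.

Apply (18) to $M''$ with $\delta=1/k$ and $q=3\ell$. The right side is $O(1/\ell)$. By Markov's inequality, $\|M''_{AA}\|=O(1/\ell)$ for every group $A$, except with probability at most $kn^{-3}$. On this event, (17) shows that the triangular part of each $M''_{AA}$ has norm $O(1)$. We also have $\|M'_{AA}\|\le2$.

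The graph of non-zero entries of $M'$ has degree at most $\ell^4$, so it has at most $n(e\ell^4)^{s-1}$ connected sets of $s$ vertices. Each lies within one group with probability $k^{1-s}$. For $s=\lceil\ell\rceil+1$ and large $n$, the probability that any of them does so is at most $n(e/\ell)^\ell\le n^{-3}$. Outside this event, each $M'_{AA}$ is a direct sum of matrices of size less than $s$. By (17), its triangular part has norm $O(\log\ell)$. Adding the three contributions proves part 2.

*A well-chosen order.* Here I follow Oswald and Zhou (2017). The paving theorem of Marcus, Spielman, and Srivastava (2015) states that for each $\eta>0$ there is a $k$ with the following property. The indices of any Hermitian $M$ with zero diagonal can be partitioned into $k$ sets, $A$, each having $\|M_{AA}\|\le\eta\|M\|$.

Apply this with $\eta=1/(4m)$ to the $2m^2$ Hermitian matrices above, and take the common refinement. This gives at most $k'=k^{2m^2}$ groups, on each of which $J$ has norm at most $\|J\|/2$. List the groups consecutively, and order each one recursively. By (17) and induction, $\|J_\triangle\|\le2\lceil\log_2k'\rceil\|J\|$. This proves part 3. ∎

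Part 3 and (14) show that these models satisfy approximate tensorization of entropy,
$$
H(\mu)\le\frac{12\,c(m,\beta)}{\alpha}\sum_iH_i(\mu).
$$
The constant cannot be less than $1/\alpha$, since Jensen's inequality gives $\sum_iH_i(\mu)\le\mathcal E(\mu/\pi,\log(\mu/\pi))$. So approximate tensorization and the modified log-Sobolev inequality are equivalent here, within a factor independent of $n$ and of the $h_i$. For comparison, the general upgrade of a modified log-Sobolev inequality by Salez, Tikhomirov, and Youssef (2023) loses a factor logarithmic in the smallest transition probability.

## 9 Ising models for which the logarithmic factors are attained

An Ising model has $x_i=\pm1$ and $\pi(x)\propto\exp(\frac12x^TWx+h^Tx)$, with $W$ symmetric and zero on the diagonal. In the notation of (15), $\|J\|=2\|W\|$.

If the largest and smallest eigenvalues of $W$ differ by $\Delta<1$, then, for every field $h$,
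$$
\gamma\ge1-\Delta,\qquad\alpha\ge1-\Delta. \tag{19}
$$
These bounds are due to Eldan, Koehler, and Zeitouni (2022) and Anari, *et al.* (2021), respectively.

**Theorem 3.** *There is a constant $c>0$ such that, for all large $n$, each of the following holds for some Ising model with $h=0$ and $\|W\|\le1/4$.*

1. *For some order and some non-constant $f$, $\ v(f,K)\ge c\log^2n\ v(f,R)$.*
2. *With probability tending to one, a uniformly random order has $v(f,K)\ge c\,(\log\log n)^2\,v(f,R)$ for some non-constant $f$, depending on the order.*

*For these models and orders, $\gamma,\alpha\ge1/2$, but $1-\|K\|_0$ is $O(1/\log^2n)$ in the first case and $O(1/(\log\log n)^2)$ in the second.*

Letting $\mu$ approach $\pi$ shows that the contraction factor of $K$ in relative entropy is at least $\|K\|_0^2$. The dependence on $n$ is thus sharp for all three criteria.

*Proof.* The idea is to find a complex linear function that a scan nearly rotates. Its squared modulus will then change slowly.

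*The model.* Suppose first that $n=2k^2$. Let $B$ be the $k\times k$ matrix with $B_{uv}=1/(u-v)$ and zero diagonal. Hilbert's inequality gives $\|B\|<4$, while testing on a constant vector gives $\|B_\triangle\|\ge\log k-1$. With $\mathbf 1$ the vector of $k$ ones, set
$$
W=\frac1{16}\,B\otimes\begin{bmatrix}0&1\\-1&0\end{bmatrix}\otimes\frac{\mathbf 1\mathbf 1^T}k ,
$$
and scan in lexicographic order. This $W$ is symmetric, has norm at most $1/4$, and has rows of length at most $k^{-1/2}$. Also, $\|W_\triangle\|=\|B_\triangle\|/16$.

Let $A=I-W$ and $S=W_\triangle-W_\triangle^T=2W_\triangle-W$. Let $s$ be the norm of the skew-symmetric matrix $A^{-1/2}SA^{-1/2}$. Then $\frac45\|S\|\le s\le\frac43\|S\|$, so $s$ is of exact order $\log n$, using (17) for the upper bound. There is a complex unit row vector $z$ with
$$
zS=\mathrm is\,zA .
$$
If $u+\mathrm iv$, with $u$ and $v$ real, is any unit multiple of $z$, then
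$$
\tfrac34s\le|zSz^*|=2|uSv^T|\le\tfrac52s|u|,\qquad\text{so}\quad|u|\ge0.3. \tag{20}
$$

By (19), $\mathrm{Var}(w^Tx)\le2|w|^2$ for every real $w$ and every external field. These variances are the second derivatives of the log moment generating function. For our zero-field model, therefore, $E_\pi e^{w^Tx}\le e^{|w|^2}$. Every fixed $L^q$ norm of $w^Tx$ is thus $O(|w|)$. I write these norms as $\|\cdot\|_q$.

*One scan.* Draw $X$ from $\pi$, and let $Y$ be the result of one scan. The field seen by variable $j$ is $\varphi_j=(W_\triangle Y+W_\triangle^TX)_j$. Each intermediate state has distribution $\pi$, so $\|\varphi_j\|_{12}=O(k^{-1/2})$.

Write $Y_j=\varphi_j+\xi_j+e_j$, where $\xi_j=Y_j-\tanh\varphi_j$ and $|e_j|\le|\varphi_j|^3/3$. Given $X$, the $\xi_j$ are bounded martingale differences, with conditional variances between $1-\varphi_j^2$ and $1$. Azuma's inequality and the triangle inequality give
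$$
\|z\xi\|_4=O(1),\qquad\|z\xi\|_2\to1,\qquad\|ze\|_4=O(\sqrt n\,k^{-3/2})=O(k^{-1/2}). \tag{21}
$$

The equations for $Y$ can be rearranged as
$$
(S-A-I)Y=(S+A-I)X-2(\xi+e).
$$
Define $F(x)=z(S-A-I)x$ and $\lambda=(\mathrm is+1)/(\mathrm is-1)$. Then $|\lambda|=1$ and $|\lambda-1|\le2/s$. Multiplying the last equation by $z$ gives
$$
F(Y)=\lambda F(X)-2z\xi+\eta,\qquad\eta=(\lambda-1)zX-2ze .
$$
Here $\|F\|_4=O(s)$ and $\|\eta\|_4=O(1/s)$.

*The slowly changing function.* Let $g=|F|^2$. Then $g(Y)=g(X)+N+\zeta$, where
$$
N=-4\,\mathrm{Re}\big(\overline{\lambda F(X)}\,z\xi\big),\qquad
\zeta=2\,\mathrm{Re}\big(\overline{\lambda F(X)}\,\eta\big)+|\eta-2z\xi|^2 .
$$
We have $E[N|X]=0$ and $\|\zeta\|_2=O(1)$.

Stationarity implies $E\zeta=0$. Since $E|\eta-2z\xi|^2\to4$, this requires $\|F\|_2\|\eta\|_2\ge1$ for large $k$. Hence $\|F\|_2$ is at least a constant times $s$. Orthogonality of the martingale differences and (20) now give
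$$
EN^2\ \ge\ 16\Big(0.09\,\|F\|_2^2-\|F\|_4^2\max_j\|\varphi_j\|_4^2\Big)\ \ge\ c_1s^2
$$
for some $c_1>0$ and all large $k$.

Take $f=g-Kg$. Then $f(X)=-E[\zeta|X]$, so $\|f\|=O(1)$. Since $\gamma\ge1/2$, we also have $v(f,R)\le5\|f\|^2=O(1)$. On the other hand, as in Section 6,
$$
v(f,K)=\|g\|^2-\|Kg\|^2=\|g(Y)-Kg(X)\|_2^2\ge\big(\|N\|_2-\|\zeta\|_2\big)^2 .
$$
This is at least a constant times $\log^2n$, which proves part 1. Other values of $n$ are handled by adding independent variables.

For part 2, take $\lfloor n/n_0\rfloor$ independent copies of the model above, each of size $n_0=2k^2\sim\sqrt{\log n}$, and again pad with independent variables. A uniform order induces independent uniform orders on the copies. Since $n_0!=n^{o(1)}$, with probability tending to one some copy is scanned lexicographically. Its function $f$ has $v(f,K)$ at least a constant times $\log^2n_0$, while $v(f,R)=O(1)$.

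The statements about $\|K\|_0$ follow from $v(f,K)\le2\|f\|^2/(1-\|K\|_0)$. ∎

## 10 Comparisons for Potts models and spin glasses

For many models, no logarithmic factor is needed. Suppose $\omega_{ij}\le\Omega_{ij}$ for a fixed non-negative matrix $\Omega$. Then $a,b\le\|\Omega\|$.

For a Potts model with coupling $\kappa$ on a graph of maximum degree $d$, we can take $\Omega_{ij}=2|\kappa|$ on edges. So $a,b\le2d|\kappa|$ for every order, including the raster and checkerboard orders used by Neal.

For fixed $m$, $d$, and $\kappa$, only finitely many conditional distributions occur. When $m\ge3$, requiring one of their probabilities to equal $1/2$ gives a polynomial equation in $e^\kappa$. The equation fails at $\kappa=0$, so it has finitely many solutions. For all other $\kappa$, Section 2 shows that ZDNAM is $\epsilon$-contracting with $\epsilon$ independent of $n$. Sequential ZDNAM then satisfies (4)–(6) with factors independent of $n$ and of the order, without any GS updates being mixed in.

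Theorem 1 also applies beyond pairwise interactions. For $p\ge2$, the $p$-spin glass has
$$
\log\pi(x)=\beta_0\,n^{-(p-1)/2}\sum_{|A|=p}g_A\prod_{i\in A}x_i+\text{constant},\qquad x_i=\pm1,
$$
with independent standard normal $g_A$. The Sherrington–Kirkpatrick model is the case $p=2$. Fix an order independently of the $g_A$.

For states $x$ and $y$, let $N_{ij}$ be the mixed derivative $\partial_i\partial_j\log\pi$ at $(y_{<j},x_{\ge j})$ when $j<i$, and zero otherwise. Then $a,b\le4\max_{x,y}\|N\|$. For unit vectors $u$ and $w$, the variable $u^TNw$ is centred normal. By the Cauchy–Schwarz inequality, its variance is at most
$$
\beta_0^2\,n^{1-p}\binom p2\frac{n^{p-2}}{(p-2)!}\ \le\ \frac{3\beta_0^2}n .
$$
It therefore exceeds $7\beta_0$ with probability at most $e^{-49n/6}$.

Take a union bound over the $4^n$ pairs $(x,y)$, and over $u$ and $w$ in a $1/4$-net of size at most $9^n$. This gives $\max_{x,y}\|N\|\le14\beta_0$ with probability at least $1-e^{-2n}$. On that event, (4)–(6) hold with $C$ bounded in terms of $\beta_0$ alone, at every temperature.

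Finally, (6) and Pinsker's inequality show that, from any starting state, the total variation distance to $\pi$ is at most $\delta$ once the number of scans reaches
$$
\frac{12C}{\epsilon\alpha}\,\log\frac{\log(1/\pi_{\min})}{2\delta^2}.
$$
For the Sherrington–Kirkpatrick model, the spread $\Delta$ in (19) tends to $4\beta_0$, and $\log(1/\pi_{\min})=O(n)$, with probability tending to one. So for fixed $\beta_0<1/4$, $\epsilon$, and $\delta$, sequential GS and its $\epsilon$-contracting modifications mix in $O(\log n)$ scans. Any lower bound on $\alpha$ at lower temperatures transfers in the same way.

## 11 Conclusions

For pairwise models with bounded $m$ and bounded interaction norm, the greatest cost of fixing the scan order is of order $\log^2n$. Shuffling once reduces it to order $(\log\log n)^2$ with high probability, and a suitable order reduces it to a constant. The upper bounds apply equally to contracting updates that avoid self transitions. They give theoretical support for combining such updates with a shuffled sequential scan, as was done empirically in (Neal 2024).

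These results limit what a sequential scan can lose. They do not show that it is better than random selection, nor do they rank the modified updates. Mixing times in total variation are bounded through $\alpha$, not compared directly with those for random selection.

The constant $C$ grows exponentially with $a^2$, so it can be numerically very large at low temperatures, and I do not know the best dependence. Hard constraints are excluded. Since $a$ and $b$ are maxima over all states, the bounds also say little about mixture models, where nearly empty components produce strong interactions. Replacing these maxima by averages is a natural next problem.
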